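# Triply Stochastic Gradients Lock In a Random Semi-Supervised SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

The triply stochastic gradient method (TSG) of Geng et al. trains a kernel semi-supervised SVM by drawing a labeled point, an unlabeled point and fresh random features at every iteration. For convex losses, such methods reach the same solution as stochastic gradient descent (SGD) with the exact kernel. We ask which solution TSG reaches with the non-convex symmetric hinge loss. We show that the answer stays random as the step size tends to zero, because TSG started at zero is an urn process in which the step size cancels. When the regularization keeps all predictions inside the margin, every strict local minimizer is returned with probability bounded away from zero, for any number of features. For weakly coupled points we compute the limiting label probabilities exactly. This gives data sets of $n$ points on which exact-kernel SGD has vanishing error, while TSG with $o(n)$ features per iteration has error arbitrarily close to $1/2$. Finally, we prove that a warm-up of the step size turns the feature noise into simulated annealing. TSG then finds the globally optimal labels of isolated groups of points, with one feature per iteration.

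## 1 Introduction

A semi-supervised SVM (S³VM) rewards classifiers that are confident on unlabeled data. The reward does not depend on which label is predicted, so the objective can have many local minimizers, and some of them are poor classifiers. Geng et al. [2019] made kernel S³VM scalable with TSG, an extension of the doubly stochastic gradient method (DSG) of Dai et al. [2014]. They bounded the distance from the iterate $f_t$ to an auxiliary kernel expansion $h_t$. Under a Lipschitz gradient assumption, they also bounded the gradient at $h_t$.

Random features are meant to be a cheap substitute for the kernel. It is therefore natural to ask: **which stationary point does TSG return, and is it the one that the exact kernel would give?** The existing analysis leaves this open for two reasons.

**1) The auxiliary sequence follows TSG.** The coefficients of $h_t$ are loss derivatives evaluated at $f_t$. If TSG adopts a wrong label, so does $h_t$. Their closeness says nothing about a separate run with the exact kernel.

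**2) The starting point is singular.** TSG starts at $f=0$, where every unlabeled point lies on the concave kink of the symmetric hinge. This is the loss used in the experiments of Geng et al. Many subgradient trajectories leave this point, so a limiting differential inclusion does not determine the outcome.

We answer the question by observing that, inside the margin, the stochastic loss gradient depends only on the sign of $f$. A smaller step size shrinks the iterate and the noise by the same factor. The first random choices are thus reinforced, however small the steps are. Table 1 shows the consequence on an explicit family of data sets.

| Method | Features per iteration | Expected error as the step size vanishes |
|---|---|---|
| SGD with the exact kernel | none | $O(\log n/n)$ |
| TSG, constant step size | any $m=o(n)$ | $(1-a)/2+o(1)$ |
| TSG, with warm-up | any $m=o(n)$ | at most $\epsilon+o(1)$ |

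*Table 1: Errors on the $n$ unlabeled points of Section 6. Both $a\in(0,1)$ and $\epsilon>0$ are arbitrary.*

**Novelties.**

1. We prove that the feature noise can select any strict local minimizer inside the margin (Theorem 1). For finite data, we identify the output with the limit of an urn that has no step size. This limit is almost surely a local minimizer (Theorem 2).
2. We find the law of the label of a weakly coupled point (Theorem 3), which separates TSG from exact-kernel SGD (Corollary 1).
3. We show that making the early steps smaller still yields globally optimal labels on isolated groups (Theorem 4).

## 2 Related Works

**Kernel Approximation.** Random Fourier features are due to Rahimi and Recht [2007]. The guarantees for DSG in [Dai et al., 2014; Lin and Rosasco, 2017] concern convex losses. Xie et al. [2015] treat component analysis from a good initialization. We know of no earlier result on which of several local minimizers these methods select.

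**Nonsmooth Subgradient Methods.** Davis et al. [2020] and Bianchi et al. [2022] prove convergence to the stationary set, and Chzhen and Schechtman [2026] give rates for semialgebraic functions. Noise need not keep these methods away from non-minimizers [J. Li, 2026; S. Li and Hu, 2026]. Our proof that the urn avoids such points uses the structure of S³VM and needs no genericity condition. For smooth objectives, Azizian et al. [2024] describe the long-run distribution of SGD through rare transitions between minimizers. The selection studied here occurs at the start of the run.

**Urns and Annealing.** Lock-in by early random events is classical for urns [Hill et al., 1980; Arthur, 1989]. Theorem 1 follows the principle that an attainable attractor is reached with positive probability [Benaïm, 1999]. Our work is to prove attainability and trapping for discontinuous updates that leave the kernel's Hilbert space. The scale function calculation in Theorem 3 is of the kind used by Bafico and Baldi [1982] for equations with non-unique solutions. Absorbing a scale invariance into the step size appears in [Z. Li and Arora, 2020]. Annealing with injected noise is studied in [Chiang et al., 1987; Gelfand and Mitter, 1991], and Joachims [1999] and Sindhwani et al. [2006] anneal S³VM by deforming its objective. Theorem 4 keeps the objective and injects no noise.

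## 3 Preliminaries

### 3.1 S³VM Optimization Formulation

Let $\mathcal X\subset\mathbb R^d$ be compact. Write $\mathbb E_l$ for the average over finitely many labeled pairs $(x,y)\in\mathcal X\times\{\pm1\}$. The unlabeled distribution $P$ on $\mathcal X$ is arbitrary, except that it is not a point mass and gives no mass to the labeled points.

Let $k(x,x')=\kappa(x-x')$ with $\kappa(v)=e^{-\sigma\|v\|^2}$. Let $\mathcal H$ be its reproducing kernel Hilbert space on $\mathcal X$, and put $k_x=k(x,\cdot)$. For $C,C^*>0$, the objective of Geng et al. is

$$R(f)=\tfrac12\|f\|_{\mathcal H}^2+C\,\mathbb E_l(1-yf(x))_++C^*\,\mathbb E_P(1-|f(x)|)_+ .$$

A measurable labeling $s:\mathcal X\to[-1,1]$ defines a signed measure and a function,

$$\mu_s=C\,\mathbb E_l[y\delta_x]+C^*sP,\qquad g_s=\int k_x\,\mu_s(dx).$$

We write $\mu(f)=\int f\,d\mu$ and set $\operatorname{sgn}0=0$. Let $V(f)=\max_s\mu_s(f)=\mu_{\operatorname{sgn}f}(f)$, and define

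$$R_0(g)=\tfrac12\|g\|_{\mathcal H}^2-V(g)=\min_s\big\{\tfrac12\|g-g_s\|_{\mathcal H}^2-\tfrac12\|g_s\|_{\mathcal H}^2\big\}.\tag{1}$$

We use the constants

$$M=C+C^*,\qquad \bar M=\sup_{z\in\mathcal X}\big\{C\,\mathbb E_lk(x,z)+C^*\mathbb E_Pk(x,z)\big\}\le M .$$

Inside the margin, meaning $\|f\|_\infty<1$, we have $R=R_0+M$. By the first-order conditions, every local minimizer of $R$ or of $R_0$ satisfies $\|f\|_\infty\le\bar M$. So if $\bar M<1$, the two objectives have the same local and global minimizers.

Suppose that $P$ has finite support $\mathcal U$. Call $s\in\{\pm1\}^{\mathcal U}$ *stable* if $s\,g_s>0$ on $\mathcal U$. The map $s\mapsto g_s$ is injective on $[-1,1]^{\mathcal U}$, because the $k_x$ are linearly independent. A local minimizer of (1) minimizes every active quadratic, so only one is active. Hence the local minimizers of $R_0$ are exactly the $g_s$ with $s$ stable, and all are strict.

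### 3.2 Random Feature Approximation

A random feature is $\phi(x)=\sqrt2\cos(\omega^\top x+\vartheta)$, with $\omega\sim N(0,2\sigma I)$ and $\vartheta$ uniform on $[0,2\pi]$. At iteration $t$, TSG independently draws a labeled pair $(x_t^l,y_t)$, a point $x_t^u\sim P$ and features $\phi_{t,1},\dots,\phi_{t,m}$. Starting from $f_0=0$, it sets

$$f_t=(1-\gamma_t)f_{t-1}-\frac{\gamma_t}{m}\sum_{r=1}^m\Big[C\,l'(f_{t-1}(x_t^l),y_t)\,\phi_{t,r}(x_t^l)+C^*u'(f_{t-1}(x_t^u))\,\phi_{t,r}(x_t^u)\Big]\phi_{t,r}.\tag{2}$$

Here $l'(r,y)=-y\mathbf 1\{yr<1\}$ and $u'(r)=-\operatorname{sgn}(r)\mathbf 1\{|r|<1\}$. Table 2 of Geng et al. prints $u'$ without the factor $\operatorname{sgn}(r)$; we use the derivative of their stated loss.

*Exact-kernel SGD* is the recursion (2) with each product $\phi_{t,r}(x)\phi_{t,r}$ replaced by $k_x$.

## 4 The Urn Behind TSG

**Step Sizes.** We take $\gamma_t=\gamma\lambda_t$. The *profile* satisfies $0<\lambda_t\le1$, with $\lambda_t=1$ for all $t$ beyond some $t_w$. A constant step size is the profile $\lambda\equiv1$.

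A *run* is a sequence of pairs $(\gamma,T)$ such that

$$\gamma\to0,\qquad T\to\infty,\qquad T\gamma^{3/2}\to0 .$$

The data, the profile and $m$ stay fixed along a run. The choice $\gamma=\theta T^{-3/4}$ of Geng et al., with $\theta$ fixed, is a run.

**Update Rules.** Define

$$\nu_t(f)=Cy_t\delta_{x_t^l}+C^*\operatorname{sgn}(f(x_t^u))\,\delta_{x_t^u},\qquad \zeta_t(f)=\frac1m\sum_{r=1}^m[\nu_t(f)](\phi_{t,r})\,\phi_{t,r}.$$

Multiplying $f$ by a positive number does not change $\zeta_t(f)$. So while the iterates stay inside the margin, $f_t=\gamma Z_t^\gamma$, where

$$Z_t^\gamma=(1-\gamma\lambda_t)Z^\gamma_{t-1}+\lambda_t\zeta_t(Z^\gamma_{t-1}),\qquad Z_0^\gamma=0.\tag{3}$$

This recursion makes sense at $\gamma=0$. We call $Z_t=Z^0_t$ the *urn*. All these processes are driven by the same draws.

Put $w_t=1-\prod_{i\le t}(1-\gamma_i)$. The function $f_t/w_t$ is the same classifier as $f_t$, and inside the margin it moves with step size $\gamma_t/w_t$. For constant $\gamma$, this effective step lies between $1/t$ and $1/t+\gamma$. The first effective steps are therefore large for every $\gamma$.

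## 5 Theoretical Guarantees

The proofs are in the appendices.

**Assumption 1** (No saturation). Along the run, $\limsup w_T\bar M<1$.

For $\gamma=\theta T^{-3/4}$ we have $w_T\to1$, so the assumption reads $\bar M<1$. It then holds for all data when $C+C^*<1$. For arbitrary $C$ and $C^*$, it holds whenever $\gamma T\le 1/(2M)$.

**Theorem 1.** *Let $g_*$ be a strict local minimizer of $R_0$, and let $\epsilon>0$. There is $p>0$ such that, along every run satisfying Assumption 1,*

$$\liminf\ \Pr\big(\|f_T/w_T-g_*\|_\infty\le\epsilon\big)\ge p .$$

**Remark 1.** Let $P$ put mass $1/2$ on each of two small, distant balls, whose centers are the labeled points and have opposite labels. Let $C<C^*$ and $C+C^*<1$. If $s$ is the wrong label on both balls, then $g_s$ has sign $s$ on both, so it is a strict local minimizer. With probability bounded away from zero, TSG therefore misclassifies every point, including the labeled ones.

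For finite data we can identify the output. Call $z\in\mathcal U$ *self-dominant* if

$$C^*P(\{z\})>C\,\mathbb E_lk(x,z)+C^*\,\mathbb E_P\big[k(x,z)\mathbf 1\{x\ne z\}\big].\tag{4}$$

**Theorem 2.** *Let $P$ have finite support $\mathcal U$.*

*(a) Almost surely, $\operatorname{sgn}Z_t$ is eventually equal on $\mathcal U$ to a stable labeling $s^\infty$, and $Z_t/t\to g_{s^\infty}$ uniformly. Every stable labeling has positive probability.*

*(b) Along every run satisfying Assumption 1, $\|f_T/w_T-g_{s^\infty}\|_\infty\to0$ in probability.*

*(c) Along every run, with or without Assumption 1, $\Pr(\operatorname{sgn}f_T(z)=s^\infty(z))\to1$ at each self-dominant point $z$.*

It remains to find the law of $s^\infty$. We consider a sequence of problems in which $P$ is uniform on $n\to\infty$ points. The data, $d$, $\sigma$, $C$, $C^*$ and $m$ may all depend on $n$. We follow a group $\mathcal G=\{z_1,\dots,z_q\}\subset\mathcal U$ of fixed size.

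**Assumption 2** (Weakly coupled group). The Gram matrix of $\mathcal G$ tends to a positive definite matrix $K$ with positive entries. There are $a\in\mathbb R^q$ and $e\in[0,\infty)$ such that, for each $j$,

$$\frac{nC}{C^*}\,\mathbb E_l[y\,k(x,z_j)]\to a_j,\qquad \limsup\sum_{x\in\mathcal U\setminus\mathcal G}k(x,z_j)\le e .$$

Thus $a_j$ is the influence of the labeled data on $z_j$, and $e$ bounds that of the unlabeled points outside the group. Both are measured relative to the influence of $z_j$ on itself.

**Assumption 3** (Spread data and sublinearly many features). For independent $x,x'\sim P$, we have $\mathbb E\,k(x,x')\to0$. Moreover, $m=o(n)$ and $m\,\mathbb E_lk(x,z_j)^2\to0$ for each $j$.

**Theorem 3.** *Let the step size be constant. Let Assumptions 2 and 3 hold with $q=1$ and $|a|+e<1$. Then*

$$\limsup_{n\to\infty}\Big|\Pr\big(s^\infty(z_1)=1\big)-\frac{1+a}{2}\Big|\le\frac e2 .$$

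**Remark 2.** For $e=0$ and $a\neq0$, the optimal label is $\operatorname{sgn}a$. TSG instead returns a random label with mean $a$. The limit is the same for one feature per iteration as for $\sqrt n$ features, or any other number allowed by Assumption 3.

The labels are decided on the time scale

$$N=\frac{n^2}{m}\Big(1+\frac{C^2}{C^{*2}}\Big).$$

Changing the step sizes on that scale changes the outcome.

**Theorem 4.** *Let Assumptions 2 and 3 hold with $e=0$. Suppose that $a^\top s+\frac12s^\top Ks$ has a unique maximizer $s^*$ in $\{\pm1\}^q$. For large $n$, every global minimizer of $R_0$ has signs $s^*$ on $\mathcal G$. For each $\epsilon>0$ there are $\rho,\tau_w>0$, depending only on $(K,a,\epsilon)$, such that the profile*

$$\lambda_t=\min\{1,\ e^{\rho(t/N-\tau_w)}\}$$

*gives $\liminf_{n\to\infty}\Pr(s^\infty|_{\mathcal G}=s^*)\ge1-\epsilon$.*

**Remark 3.** In this limit, the feature noise has covariance proportional to $K$, the same matrix that preconditions the gradient. During the warm-up, TSG is therefore a Langevin diffusion for the S³VM objective. This can do better than self-labeling from the supervised solution. For example, take $q=2$, $K_{12}=1/2$ and $a=(0.3,-0.1)$. The supervised labels $(+,-)$ are stable, while $s^*=(+,+)$.

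## 6 Example and Analysis

Fix $a\in(0,1)$, let $n$ be even, and let $C\ge C^*>0$. This includes the rule $C^*=Cn^l/n^u$ of Geng et al. Let $v_0,\dots,v_n$ be an orthonormal basis of $\mathbb R^{n+1}$.

The labeled points are $c_\pm=\pm Dv_0$, with labels $\pm1$. The unlabeled points are $x_j=c_{y(j)}+rv_j$ for $1\le j\le n$, where half of the true labels $y(j)$ are positive. Choose $D$ and $r$ so that

$$k(c_+,c_-)=\frac1n,\qquad \alpha:=e^{-\sigma r^2}=\frac{2aC^*}{Cn}.$$

Let $\operatorname{err}(f)$ be the fraction of indices $j$ with $\operatorname{sgn}f(x_j)\ne y(j)$.

**Corollary 1.** *Let $m=o(n)$. For large $n$, the global minimizer of $R_0$ has error zero. Along any run, the following hold, where $O(\cdot)$ and $o(1)$ refer to $n\to\infty$.*

*(a) For exact-kernel SGD with constant step size, $\limsup\mathbb E\operatorname{err}(f_T)=O(\log n/n)$.*

*(b) For TSG with constant step size, $\lim\mathbb E\operatorname{err}(f_T)=(1-a)/2+o(1)$.*

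*(c) For TSG with the profile of Theorem 4, $\lim\mathbb E\operatorname{err}(f_T)\le\epsilon+o(1)$.*

Assumption 1 is not needed here. The methods in (a) and (b) see the same samples and use the same steps, so the random features alone cause the gap.

## 7 Conclusion

With the symmetric hinge, the random features of TSG take part in choosing the classifier, and a small step size does not remove their effect. Under a constant step size they can select a poor local minimizer where the exact kernel succeeds. Under a warm-up they can select the optimal labels.

Our results have three limits. After predictions reach the margin, we control only self-dominant points. Theorems 3 and 4 send the step size to zero before $n$ grows. We analyze one pair of samples per iteration, so we make no claim about the one-pass mini-batch experiments of Geng et al.

## A Proof of Theorem 1

In Appendices A and B, $c$ denotes constants that depend only on the problem. Let $\mathcal F_t$ be generated by the first $t$ iterations. In (3), abbreviate $\zeta_t=\zeta_t(Z^\gamma_{t-1})$ and $\nu_t=\nu_t(Z^\gamma_{t-1})$, and put

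$$\xi_t=\int k_x\,\nu_t(dx),\qquad b_t=g_{\operatorname{sgn}Z^\gamma_{t-1}}.$$

Averaging $\zeta_t$ over the features gives $\xi_t$, and averaging also over the two samples gives $b_t$. We have $\|\zeta_t\|_\infty\le2M$ and $\|\xi_t\|_{\mathcal H}\le M$.

Take a Sobolev Hilbert space of order greater than $d/2$ on a ball containing $\mathcal X$. It embeds in $C(\mathcal X)$, and $\phi$ has a finite second moment in it. Let $U_i$ be either $\zeta_i-\xi_i$ or $\zeta_i-b_i$. For deterministic numbers $c_i$, Doob's inequality in this space gives

$$\mathbb E\sup_j\Big\|\sum_{i\le j}c_iU_i\Big\|_\infty\le c\Big(\sum_ic_i^2\Big)^{1/2}.\tag{5}$$

By summation by parts, inserting nondecreasing weights from $[0,1]$ into such a sum gives a norm at most twice this supremum.

For signed measures $\nu,\varrho$ on $\mathcal X$, with $\hat\nu(\omega)=\int e^{\mathrm i\omega^\top x}\nu(dx)$, we have

$$\nu(\phi)\varrho(\phi)=\operatorname{Re}\big[\hat\nu(\omega)\overline{\hat\varrho(\omega)}\big]+\operatorname{Re}\big[e^{2\mathrm i\vartheta}\hat\nu(\omega)\hat\varrho(\omega)\big].\tag{6}$$

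If $\nu\ne0$, the analytic function $\hat\nu$ is nonzero almost everywhere. Taking $\varrho=\delta_x$ shows that the law of $\nu(\phi)\phi(x)$ has no atoms.

**Lemma 1.** *For each fixed $t$, almost surely $Z_t^\gamma\to Z_t$ uniformly as $\gamma\to0$. Along a run satisfying Assumption 1, with probability tending to one, $f_t=\gamma Z^\gamma_t$ for all $t\le T$.*

**Proof.** Almost surely $x_t^u\ne x_t^l$, so $\nu_t\ne0$. By the absence of atoms and Fubini's theorem, $Z_{t-1}(x_t^u)\ne0$ almost surely for $t\ge2$. By induction, $\zeta_t(Z_{t-1}^\gamma)=\zeta_t(Z_{t-1})$ for all small $\gamma$. This proves the first claim.

Next, $\gamma Z^\gamma_t=\sum_{i\le t}\gamma_i\prod_{i<j\le t}(1-\gamma_j)\,\zeta_i$, and these weights sum to $w_t\le w_T$. Since $\|b_i\|_\infty\le\bar M$, inequality (5) gives

$$\max_{t\le T}\|\gamma Z_t^\gamma\|_\infty\le w_T\bar M+O_P(\gamma\sqrt T).$$

This is less than one with probability tending to one. On that event, (2) and (3) agree by induction. ∎

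The next lemma restarts the process at a time $t_0\ge t_w$. Fix $\Lambda\ge1$ and $0\le\gamma<1/\Lambda$, and let $H_0\in\mathcal H$ have norm at most $M$. Define

$$\Lambda_0=\Lambda,\qquad\Lambda_j=(1-\gamma)\Lambda_{j-1}+1,\qquad\eta_j=1/\Lambda_j,\qquad G_j=Z^\gamma_{t_0+j}/\Lambda_j .$$

Index $\zeta,\xi,b$ from the restart. Then $G_j=(1-\eta_j)G_{j-1}+\eta_j\zeta_j$. Following the auxiliary sequence of Dai et al. [2014], put $H_j=(1-\eta_j)H_{j-1}+\eta_j\xi_j$. Note that $\|H_j\|_{\mathcal H}\le M$.

**Lemma 2.** *Let $J\gamma^{3/2}\le1$. If $\gamma=0$, we allow $J=\infty$ and read $J\gamma^{3/2}$ as $0$. There is a random variable $\mathcal E\ge0$ with*

$$\mathbb E[\mathcal E\mid\mathcal F_{t_0}]\le c\big(\|G_0-H_0\|_\infty+\Lambda^{-1/2}+(J\gamma^{3/2})^{1/2}\big)$$

*such that, for all $j\le J$,*

$$\|G_j-H_j\|_\infty\le\mathcal E,\qquad R_0(H_j)+\sum_{i\le j}\eta_i\|b_i-H_{i-1}\|_{\mathcal H}^2\le R_0(H_0)+\mathcal E .$$

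**Proof.** Condition on $\mathcal F_{t_0}$. The sequence $\eta_j$ is nonincreasing. Induction gives $\Lambda_j\ge(\Lambda+j)/(1+\gamma(\Lambda+j))$, so $\eta_j\le\gamma+1/(\Lambda+j)$. Hence

$$\sum_{0\le j<J}\eta_j^{3/2}+\Big(\sum_{1\le j\le J}\eta_j^2\Big)^{1/2}\le c\big(\Lambda^{-1/2}+(J\gamma^{3/2})^{1/2}\big).\tag{7}$$

Let $\Delta_j=G_j-H_j$ and $\pi_j=\prod_{1\le i\le j}(1-\eta_i)$. Then

$$\Delta_j=\pi_j\Delta_0+\sum_{i\le j}\frac{\pi_j}{\pi_i}\,\eta_i(\zeta_i-\xi_i).$$

The weights $\eta_i\pi_j/\pi_i=\eta_j(1-\gamma)^{j-i}$ are at most $\eta_j$ and sum to at most one. So (5) gives $\mathbb E\|\Delta_j\|_\infty\le\pi_j\|\Delta_0\|_\infty+c\sqrt{\eta_j}$. Also $\sum_j\eta_j\pi_{j-1}\le1$. Using (7), and summation by parts for the supremum, we find that

$$\sup_{j\le J}\|\Delta_j\|_\infty\qquad\text{and}\qquad\sum_{j\le J}\eta_j\|\Delta_{j-1}\|_\infty$$

both satisfy the expectation bound claimed for $\mathcal E$.

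We use a potential that takes its norm from $H_j$ and its loss from $G_j$:

$$\Phi_j=\tfrac12\|H_j\|_{\mathcal H}^2-V(G_j).$$

Let $\mu=\mu_{\operatorname{sgn}G_{j-1}}$. Since $V(G_j)\ge\mu(G_j)$ and $V(G_{j-1})=\mu(G_{j-1})$,

$$\Phi_j-\Phi_{j-1}\le\eta_j\big[\langle H_{j-1},\xi_j-H_{j-1}\rangle-\mu(\zeta_j-G_{j-1})\big]+2M^2\eta_j^2 .$$

For $h\in\mathcal H$ we have $\mu(h)=\langle b_j,h\rangle$. The bracket therefore equals

$$-\|b_j-H_{j-1}\|^2_{\mathcal H}+\mu(\Delta_{j-1})+\chi_j,\qquad \chi_j=\langle H_{j-1},\xi_j-b_j\rangle-\mu(\zeta_j-b_j).$$

The $\chi_j$ are martingale differences bounded by $5M^2$. Sum over $j$, and bound $\sup_j|\sum_{i\le j}\eta_i\chi_i|$ by Doob's inequality and (7). The lemma follows, because $|\mu(\Delta_{j-1})|\le M\|\Delta_{j-1}\|_\infty$ and $|\Phi_j-R_0(H_j)|\le M\|\Delta_j\|_\infty$. ∎

**Lemma 3.** *Let $g_*$ be a strict local minimizer of $R_0$, and let $\epsilon>0$. For all sufficiently small $\delta$ and sufficiently large $\Lambda$, the following holds for every $t_0\ge t_w$. With $A^\gamma=\{\|Z^\gamma_{t_0}/\Lambda-g_*\|_\infty<\delta\}$, along every run satisfying Assumption 1,*

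$$\Pr\big(A^\gamma,\ \|f_T/w_T-g_*\|_\infty>\epsilon\big)\le\epsilon\Pr(A^\gamma)+o(1).$$

**Proof.** Choose $r\le\epsilon/4$ so that $g_*$ is the unique minimizer on its closed $\mathcal H$-ball of radius $r$. We claim that

$$\Gamma=\inf\{R_0(g)-R_0(g_*):r/2\le\|g-g_*\|_{\mathcal H}\le r\}>0 .$$

Otherwise, take a weakly convergent minimizing sequence. Along it $V$ converges, by dominated convergence, and the norm is lower semicontinuous. Its limit must therefore be $g_*$, and the norms must converge to $\|g_*\|_{\mathcal H}$. The convergence is then strong, a contradiction.

By (1), $g_*=g_{\operatorname{sgn}g_*}$, so its norm is at most $M$. Apply Lemma 2 with $H_0=g_*$ and $J=T-t_0$. Let $\delta$ be small, $\Lambda$ large, and $(\gamma,T)$ far enough along the run. On $A^\gamma$, Markov's inequality gives $\mathcal E<\min\{\Gamma,\epsilon/4\}$ with conditional probability at least $1-\epsilon$.

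In that case $H_j$ never enters the annulus defining $\Gamma$. Its steps are at most $2M/\Lambda<r/2$, so it cannot jump over the annulus. Thus $\|G_J-g_*\|_\infty\le\epsilon/2$.

Finally, $\Lambda_j$ and $w_{t_0+j}/\gamma$ obey the same recursion. Their difference is bounded and $\Lambda_J\to\infty$, so $\gamma\Lambda_J/w_T\to1$. Lemma 1 completes the proof. ∎

**Lemma 4.** *For every $g\in C(\mathcal X)$ and $\delta>0$, there are arbitrarily large $\Lambda$, each with some $t_0\ge t_w$, such that $\Pr(\|Z_{t_0}/\Lambda-g\|_\infty<\delta)>0$.*

**Proof.** Fix a labeled pair $(x^0,y)$ and distinct points $x^1,x^2\ne x^0$ in the support of $P$. After a small perturbation of $g$, we may assume $g(x^1)g(x^2)\ne0$.

Given a *mode* $(s_1,s_2)\in\{\pm1\}^2$, put $\nu^i=Cy\delta_{x^0}+C^*s_i\delta_{x^i}$. A *move* is a function $\nu^i(\phi)\phi$, with $i\in\{1,2\}$ and $\phi$ any feature. When the urn has signs $s_1,s_2$ at $x^1,x^2$, it makes this move by drawing $x^0$, $x^i$ and $m$ copies of $\phi$.

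*Step 1: in each mode, the moves generate a dense convex cone in $C(\mathcal X)$.* Otherwise, the Hahn–Banach theorem gives a signed measure $\varrho\ne0$ with $\nu^i(\phi)\varrho(\phi)\ge0$ for all $i$ and $\phi$. Minimizing (6) over $\vartheta$ shows that $\hat\nu^i\overline{\hat\varrho}$ is real and nonnegative. Since $\hat\varrho\ne0$ on a dense set, $\hat\nu^1\overline{\hat\nu^2}$ is real everywhere. With $u_i=x^i-x^0$ and $\alpha_i=C^*s_iy/C\neq0$, this says

$$\alpha_1\sin(\omega^\top u_1)-\alpha_2\sin(\omega^\top u_2)+\alpha_1\alpha_2\sin(\omega^\top(u_1-u_2))=0\quad\text{for all }\omega .$$

Sines with nonzero frequencies that are distinct up to sign are linearly independent. So $u_1$, $u_2$ and $u_1-u_2$ would all be equal up to sign, which is impossible.

*Step 2: the pair $(Z(x^1),Z(x^2))$ can be steered.* Choose the first $\max\{1,t_w\}$ draws, with unlabeled sample $x^1$, so that both coordinates are nonzero after each draw. This is possible by the absence of atoms.

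By Step 1 and compactness of the unit circle, there is $\epsilon_0>0$ with the following property. In every mode and every direction of the plane, some move advances the pair by more than $\epsilon_0$ in that direction. This condition is open, so we can also keep both coordinates nonzero.

At distance $D$ from a target, such a move reduces the squared distance by at least $2\epsilon_0D-8M^2$. The pair can thus be brought within a fixed distance of any target.

*Step 3: growing a multiple of $g$.* Take the mode $s_i=\operatorname{sgn}g(x^i)$. By Step 1 and rational approximation, there are a list of $\ell$ moves with sum $\Sigma$ and a positive integer $Q$ such that

$$\|\Sigma/Q-g\|_\infty<\min\{\delta/2,|g(x^1)|,|g(x^2)|\}.$$

By Step 2, reach a state $Z'$ with $s_iZ'(x^i)>2M\ell$ for $i=1,2$. Now repeat the list $I$ times. Each full pass increases both $s_iZ(x^i)$, so the mode never changes. The final state is $Z'+I\Sigma$. With $\Lambda=IQ$, it satisfies the required inequality for all large $I$.

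All chosen draws lie in the support of their law. Every sign used after the first iteration is the sign of a nonzero number. The final state is therefore continuous in the draws near the chosen ones, and the inequality has positive probability. ∎

To prove Theorem 1, assume $\epsilon\le1/2$. Take $\delta$ from Lemma 3, and take a large $\Lambda$ and $t_0$ from Lemma 4 with $g=g_*$. Let $p_0>0$ be the probability in Lemma 4. Lemma 1 and Fatou's lemma give $\liminf\Pr(A^\gamma)\ge p_0$. Lemma 3 then gives the theorem with $p=p_0/2$. ∎

## B Proof of Theorem 2

**Convergence of the urn.** Write $s_t=\operatorname{sgn}Z_t|_{\mathcal U}$. Apply Lemma 2 with $\gamma=0$, $t_0=t_w$, $\Lambda=1$ and $H_0=0$. Then $\eta_j=1/(j+1)$. Since $R_0$ is bounded below, almost surely

$$\sum_j\eta_j\|b_j-H_{j-1}\|_{\mathcal H}^2<\infty.\tag{8}$$

Let $d_j$ be the distance from $H_j$ to the finite set $\{g_s:s\in\{-1,0,1\}^{\mathcal U}\}$, which contains every $b_j$. As $\sum\eta_j=\infty$, (8) gives $\liminf d_j=0$. Also $|d_j-d_{j-1}|\le2M\eta_j$, so each late passage of $d_j$ from $\epsilon$ to $2\epsilon$ adds a fixed amount to (8). Hence $d_j\to0$. The steps of $H_j$ vanish, so $H_j\to g_s$ for some $s$.

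The series $\sum\eta_j(\zeta_j-\xi_j)$ converges almost surely in the Sobolev space used for (5). Kronecker's lemma gives $G_j-H_j\to0$, and so $Z_t/t\to g_s$ uniformly.

By (8) and injectivity, $s_t=s$ infinitely often. Let $\mathcal U_0=\{x\in\mathcal U:g_s(x)=0\}$. Off $\mathcal U_0$ the signs $s_t$ converge, so eventually $s_t=s=\operatorname{sgn}g_s$ there. It remains to show that $\mathcal U_0$ is almost surely empty.

**The limit is stable.** Fix $s$ with $\mathcal U_0\neq\emptyset$, and fix $t_1\ge t_w$. Let $\tau$ be the first time $t\ge t_1$ at which $s_t$ and $s$ differ off $\mathcal U_0$. Put

$$W_t=V(Z_t)-\mu_s(Z_t)\ge0 .$$

If $\tau=\infty$ and $Z_t/t\to g_s$, then $W_t=o(t)$. So it suffices to prove $\Pr(\tau=\infty,\ W_t=o(t))=0$.

For $t_1\le t<\tau$, the measure $\mu_{s_t}-\mu_s$ is supported on $\mathcal U_0$, where $g_s$ vanishes. Using $V\ge\mu_{s_t}$, we get

$$\mathbb E[W_{t+1}-W_t\mid\mathcal F_t]\ge(\mu_{s_t}-\mu_s)(g_{s_t})=\|g_{s_t}-g_s\|_{\mathcal H}^2\ge\beta\,\mathbf 1\{s_t\ne s\}\tag{9}$$

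for a constant $\beta>0$. Thus $W_{t\wedge\tau}$, $t\ge t_1$, is a submartingale with bounded increments.

Suppose that $\tau=\infty$ and $\sup W_t<\infty$. The martingale part is then bounded above, so it converges, and the compensator is finite. By (9), $s_t=s$ for all large $t$. For $x\in\mathcal U_0$, the value $Z_t(x)$ then follows a random walk with bounded, nondegenerate, i.i.d. increments of mean $g_s(x)=0$. Such a walk changes sign infinitely often, so this case has probability zero.

Hence, on $\{\tau=\infty\}$, $W_t$ almost surely reaches every level $L$. While $W_t>0$ we have $s_t\ne s$, so the drift is at least $\beta$. Consider the event that, for some $i$, the martingale part falls by $(L+\beta i)/2$ in the $i$ steps after level $L$ is first reached. By Azuma's inequality and a union bound, its probability tends to zero as $L\to\infty$. Off this event, $\tau=\infty$ implies $\liminf W_t/t\ge\beta/2$. This proves the first assertion of (a).

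**Part (b).** Fix $\epsilon>0$. Choose $\delta$ small enough for Lemma 3 at every stable $g_s$, and so that the uniform $\delta$-balls around these functions are disjoint. For large $t_0$, with probability at least $1-\epsilon$ we have $\|Z_{t_0}/t_0-g_{s^\infty}\|_\infty<\delta$. By Lemma 1, the same holds for $Z^\gamma_{t_0}$, up to probability $o(1)$. Summing Lemma 3, with $\Lambda=t_0$, over the disjoint events gives

$$\limsup\Pr\big(\|f_T/w_T-g_{s^\infty}\|_\infty>\epsilon\big)\le2\epsilon .$$

This proves (b). Runs satisfying Assumption 1 always exist, so (b) and Theorem 1 give the second assertion of (a).

**Part (c).** Let $T'=\min\{T,\lfloor1/(2M\gamma)\rfloor\}$. The run $(\gamma,T')$ satisfies Assumption 1, so (b) settles the case $T'=T$. Otherwise $w_{T'}$ is bounded away from zero.

Let $\beta>0$ now be the gap in (4). By (b), there is a constant $0<\epsilon<\min\{1,\beta\}$ such that $s^\infty(z)f_{T'}(z)>\epsilon$ with probability tending to one.

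Whenever $0<|f_t(z)|\le\epsilon$, inequality (4) shows that the mean increment in (2) points away from zero. All increments are at most $4M\gamma$ in size. A sign change after time $T'$ therefore requires the martingale part of $f_t(z)$ to move by at least $\epsilon-4M\gamma$ over some interval. By Doob's inequality, this has probability $O(T\gamma^2)=o(1)$. ∎

## C Proof of Theorem 3

Let $\lambda:[0,\infty)\to(0,1]$ be continuous and equal to one on $[\tau_w,\infty)$. Use the profile $\lambda_t=\lambda(t/N)$, and rescale the urn on the group:

$$Y^n(\tau)=\frac{n}{C^*N}\big(Z_{\lfloor N\tau\rfloor}(z_j)\big)_{j\le q}.$$

**Lemma 5.** *Under Assumptions 2 and 3, the processes $Y^n$ are tight. Every limit $Y$ satisfies $Y(0)=0$ and*

$$dY=\lambda(\tau)\big[(a+K\operatorname{sgn}Y+v_\tau)\,d\tau+K^{1/2}dB\big],\tag{10}$$

*where $B$ is a Brownian motion and $v$ is adapted with $\|v_\tau\|_\infty\le e$.*

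**Proof.** All estimates below are uniform in the state of the urn. By Assumption 2,

$$\Big|\frac n{C^*}\,b_t(z_j)-a_j-(K\operatorname{sgn}Z_{t-1}|_{\mathcal G})_j\Big|\le e+o(1).\tag{11}$$

Put $\varsigma^2=(C^2+C^{*2})/m$. Given the past and the two samples, the mean of $\zeta_t(z_i)\zeta_t(z_j)$ is

$$\frac1m\,\mathbb E_\phi\big[\nu_t(\phi)^2\phi(z_i)\phi(z_j)\big]+\Big(1-\frac1m\Big)\xi_t(z_i)\xi_t(z_j).$$

Since $\mathbb E_Pk(x,z_j)^2=O(1/n)$, Assumption 3 gives $\mathbb E[\xi_t(z_j)^2\mid\mathcal F_{t-1}]=o(\varsigma^2)$. The same bound holds for $b_t(z_j)^2$.

For the first term, averaging over the phase and frequency gives

$$\mathbb E\,\phi(x)\phi(x')\phi(z)\phi(z')=\tfrac12\big[\kappa(x-x'+z-z')+\kappa(x-x'-z+z')+\kappa(x+x'-z-z')\big].$$

For $x=x'$ this equals

$$k(z,z')+\frac{k(x,z)^2k(x,z')^2}{2k(z,z')}.$$

When $z,z'\in\mathcal G$, the fraction has mean $o(1)$ under both $\mathbb E_l$ and $\mathbb E_P$.

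In the cross term, where $x=x_t^l$ and $x'=x_t^u$, each summand has the form $k(x_t^u,\tilde z)$ with $\tilde z\in\mathbb R^d$ independent of $x_t^u$. By Cauchy–Schwarz in the kernel's Hilbert space on $\mathbb R^d$,

$$\sup_{\tilde z}\mathbb E_Pk(x,\tilde z)\le\big(\mathbb E_{P\otimes P}\,k\big)^{1/2}\to0 .$$

Combining these estimates,

$$\operatorname{Cov}(\zeta_t|_{\mathcal G}\mid\mathcal F_{t-1})=\varsigma^2(K+o(1)).\tag{12}$$

We have $N=(n\varsigma/C^*)^2\to\infty$. So a step of $Y^n$ has conditional covariance $\lambda_t^2(K+o(1))/N$. Each of its coordinates is at most $2Mn/(C^*N)\le4m/n\to0$ in size. By the martingale functional central limit theorem [Ethier and Kurtz, 1986, Theorem 7.1.4], the martingale part converges to a continuous Gaussian martingale $\mathcal M$ with bracket $K\int\lambda^2$. By (11), the drift per step is $O(1/N)$. This gives joint tightness.

In any joint limit, $Y-\mathcal M$ is Lipschitz. Bounded second moments show that $\mathcal M$ remains a martingale in the filtration of $(Y,\mathcal M)$. Lévy's characterization gives $\mathcal M=\int\lambda K^{1/2}dB$. By the occupation time formula, each coordinate of $Y$ spends zero Lebesgue time at $0$. Skorokhod representation and dominated convergence then let us pass to the limit in $\int\lambda\operatorname{sgn}Y^n$. Now (11) yields (10). ∎

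**Lemma 6.** *Let $s\in\{\pm1\}^q$ satisfy $\beta:=\min_js_j(a+Ks)_j-e>0$. Along a subsequence with $Y^n\Rightarrow Y$, for all $\tau\ge\tau_w$ and $L>0$,*

$$\liminf\Pr(s^\infty|_{\mathcal G}=s)\ge\Pr\big(\min_js_jY_j(\tau)>L\big)-\frac{4q}{\beta L}.$$

**Proof.** Let $n$ be large, and suppose $\min_js_jY_j^n(\tau)>L$. Until a sign in the group changes, (11) gives $s_jY^n_j$ a drift of at least $\beta/(2N)$ per step. By (12), the conditional variance per step is at most $2/N$.

A first sign change after $i$ steps thus requires the martingale part of some coordinate to move by at least $L+\beta i/(2N)$. We use the Hájek–Rényi inequality for martingales [Chow, 1960]: if $X_0=0$ and $c_i>0$ is nondecreasing, then

$$\Pr(\exists i:|X_i|\ge c_i)\le\sum_i\mathbb E(X_i-X_{i-1})^2/c_i^2 .$$

So the probability of a sign change is at most

$$q\sum_{i\ge1}\frac{2/N}{(L+\beta i/(2N))^2}\le\frac{4q}{\beta L}.$$

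The portmanteau theorem completes the proof. ∎

Now let $q=1$ and $\lambda\equiv1$, and take any convergent subsequence. Put $a'=a-e\in(-1,1)$ and

$$\Psi(y)=\int_0^y\exp(-2|r|-2a'r)\,dr .$$

Then $\Psi(\infty)=1/(2(1+a'))$ and $\Psi(-\infty)=-1/(2(1-a'))$. The derivative $\Psi'$ is Lipschitz, so Itô's formula applies and gives

$$d\Psi(Y)=\Psi'(Y)\big[(v_\tau+e)\,d\tau+dB\big].$$

Hence $\Psi(Y)$ is a bounded submartingale. It converges almost surely, and so does its martingale part. Thus $\int_0^\infty\Psi'(Y)^2d\tau<\infty$, which forces $Y\to\pm\infty$. The inequality $\mathbb E\,\Psi(Y(\infty))\ge0$ rearranges to

$$\Pr(Y\to+\infty)\ge(1+a-e)/2 .$$

In Lemma 6, let $\tau\to\infty$ and then $L\to\infty$. We obtain $\liminf\Pr(s^\infty(z_1)=1)\ge(1+a-e)/2$. The same argument for $-Y$ gives $\liminf\Pr(s^\infty(z_1)=-1)\ge(1-a-e)/2$. Every subsequence has a convergent subsequence, so the theorem follows. ∎

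## D Proof of Theorem 4

Write $Q(s)=a^\top s+\frac12s^\top Ks$. By (1), the global minimizers of $R_0$ are the $g_s$ of largest norm, with $s\in\{\pm1\}^{\mathcal U}$, and these labelings are stable. The terms of $\frac12\|g_s\|_{\mathcal H}^2$ that involve $\mathcal G$ sum to $(C^*/n)^2(Q(s|_{\mathcal G})+o(1))$, uniformly in $s$. This proves the first claim.

Let $g^*=a+Ks^*$. Flipping coordinate $j$ of $s^*$ lowers $Q$ by $2(s_j^*g_j^*-1)$. Hence $s_j^*g_j^*>1$ for all $j$. Define on $\mathbb R^q$

$$F(g)=\tfrac12(g-a)^\top K^{-1}(g-a)-\|g\|_1 .$$

This is the minimum over $s\in\{\pm1\}^q$ of quadratics with minimizers $a+Ks$ and minimum values $-Q(s)$. So $g^*$ is its unique global minimizer.

As $\rho\to0$, the probability measure $\Pi_\rho$ with density proportional to $\exp(-2F/\rho)$ concentrates at $g^*$. Fix $\rho\le\epsilon/(12q)$ such that

$$\Pi_\rho\big(\min_js_j^*g_j>1\big)\ge1-\epsilon/3 .$$

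Take $\lambda(\tau)=\min\{1,\exp(\rho(\tau-\tau_w))\}$, and let $Y$ be any limit in Lemma 5. Here $v=0$. On $[0,\tau_w]$, the process $X=\rho Y/\lambda$ satisfies

$$dX=\rho\,(a-X+K\operatorname{sgn}X)\,d\tau+\rho K^{1/2}dB=-\rho K\nabla F(X)\,d\tau+\rho K^{1/2}dB,\qquad X(0)=0.\tag{13}$$

This equation does not involve $\tau_w$. Its drift is a bounded perturbation of an Ornstein–Uhlenbeck drift. By Girsanov's theorem, it has a unique solution in law, and its transition probabilities are equivalent to Lebesgue measure.

The measure $\Pi_\rho$ is invariant for (13). To see this, replace $|g_j|$ in $F$ by $(g_j^2+\delta)^{1/2}$. The resulting smooth Langevin equation preserves its Gibbs measure. As $\delta\to0$, these measures converge to $\Pi_\rho$ in total variation. The drifts converge boundedly off the coordinate hyperplanes. So the transition probabilities also converge in total variation, by Girsanov's theorem and Pinsker's inequality, and invariance passes to the limit.

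Doob's theorem states that a stochastically continuous Markov semigroup with mutually equivalent transition probabilities and an invariant probability converges to it, on every Borel set and from every starting point [Da Prato and Zabczyk, 1996, Theorem 4.2.1]. We can therefore choose $\tau_w$, depending only on $(K,a,\epsilon)$, so that

$$\Pr\big(\min_js^*_jX_j(\tau_w)>1\big)\ge1-2\epsilon/3 .$$

Since $Y(\tau_w)=X(\tau_w)/\rho$, Lemma 6 applies with $L=1/\rho$ and $\beta>1$. It gives the lower bound $1-2\epsilon/3-4q\rho\ge1-\epsilon$ along every convergent subsequence. ∎

## E Proof of Corollary 1

The kernel values are

$$k(x_j,c_{y(j)})=\alpha,\qquad k(x_j,c_{-y(j)})=\alpha/n,\qquad k(x_i,x_j)\le\alpha^2\le4/n^2\quad(i\ne j).$$

Each singleton $\{x_j\}$ therefore satisfies Assumptions 2 and 3, with label influence $a\,y(j)$ and $e=0$. It is self-dominant once $a(1+1/n)+n\alpha^2<1$. By symmetry, all points have the same error probability. The claim on the global minimizer follows from Theorem 4. Parts (b) and (c) follow from Theorem 2(c), together with Theorems 3 and 4 respectively.

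For (a), let $T'=\min\{T,\lfloor1/(2M\gamma)\rfloor\}$. Up to time $T'$, the exact-kernel iterates stay inside the margin. Thus $f_t/w_t$ is a weighted average of the first $t$ negative loss gradients, with each weight at most $\gamma+1/t$.

Split $y(j)f_t(x_j)/w_t$ into the contribution of the draws $x_i^u=x_j$ and the rest. For $n\ge24$, iteration $i$ contributes to the rest, before weighting, at least

$$C\alpha\mathbf 1\{y_i=y(j)\}-C\alpha/n-C^*\alpha^2\ \ge\ C\alpha\big(\mathbf 1\{y_i=y(j)\}-\tfrac18\big).$$

By Hoeffding's inequality, both labels have weighted frequency above $1/4$ at time $t$, except with probability at most $2e^{-t/16}+2e^{-1/(16\gamma)}$. Let $t_1=\lceil16\log n\rceil$. A union bound shows that this holds for all $t\in[t_1,T']$, except with probability $O(1/n)$ plus a term that vanishes along the run. On this event, the rest is at least $C\alpha/8$ throughout $[t_1,T']$.

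Take a point $x_j$ that was not drawn in the first $t_1$ iterations. By induction, every later draw of $x_j$ finds the correct sign and reinforces it. So $y(j)f_{T'}(x_j)\ge w_{T'}C\alpha/8$.

If $T'<T$, the last paragraph of Appendix B applies unchanged to the exact kernel, since it uses only the conditional mean and the size of the increments. These signs therefore persist until time $T$ with probability tending to one. At most $t_1$ points were excluded, so

$$\limsup\mathbb E\operatorname{err}(f_T)\le t_1/n+O(1/n)=O(\log n/n).\qquad∎$$
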